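# Paving Matrices with Unequal Row Norms: The Cost of Dynamic Range in Block Kaczmarz Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Kaczmarz methods solve least squares problems by projecting onto blocks from a fixed partition, or paving, of the rows or columns of a matrix. When the rows have equal norms, a good paving with blocks of size $k$ improves the single-row convergence bound by a factor of order $k$, until $k$ reaches the stable rank. For unequal norms, the guarantee of Needell, Zhao and Zouzias deteriorates linearly in the dynamic range $R$ of the squared row norms. In this paper we ask how much of the speedup the *best* paving must give up. We show that the worst-case loss is
$$(1+o(1))\left(\frac1k+\frac{\log\log R}{\log R}\right)^{-1}$$
as $R\to\infty$, uniformly in $k$. The double block method with weighted sampling attains this bound without any lower paving bound. The loss also occurs in the actual iterations, whatever the paving and the sampling probabilities. Finally, we give a polynomial-time algorithm that minimizes the sum of the squared block norms of any given matrix to within a constant factor.

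## 1. Introduction

The Kaczmarz method [Kac37] solves a linear system $Ax=b$ by projecting an estimate onto the solution set of one equation after another. Throughout, $A$ is a real $n\times d$ matrix with rows $a_1,\dots,a_n$ and with no zero row or column. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest nonzero singular value of $A$, and $\kappa=\|A\|/\sigma_{\min}$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Strohmer and Vershynin [SV09] draw row $i$ with probability proportional to $\|a_i\|^2$. On a consistent system, each step then contracts the expected squared error by the factor
$$1-\sigma_{\min}^2/\|A\|_F^2. \tag{1}$$
Zouzias and Freris [ZF13] added a column step, which makes the iterates converge to the least squares solution $x_{LS}=A^\dagger b$ of an inconsistent system.

### 1.1. The double block Kaczmarz method

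Needell, Zhao and Zouzias [NZZ14] perform both steps in blocks. Let $A_\upsilon$ be the submatrix of rows indexed by $\upsilon$, and $A^\tau$ the submatrix of columns indexed by $\tau$. Starting from $x_0=0$ and $z_0=b$, they iterate
$$z_t=z_{t-1}-A^{\tau}(A^{\tau})^\dagger z_{t-1},\qquad x_t=x_{t-1}+A_\upsilon^\dagger\big(b_\upsilon-(z_t)_\upsilon-A_\upsilon x_{t-1}\big), \tag{2}$$
where $\tau$ and $\upsilon$ are drawn uniformly from fixed partitions of the columns and rows.

Suppose there are $p$ row blocks, with squared singular values in $[\alpha,\beta]$. Their bound then has the factor $1-\sigma_{\min}^2/(p\beta)$ for the row step, and a term proportional to $1/\alpha$. For a matrix whose rows have unequal norms they obtain the factor
$$1-\frac{c}{R\,\kappa^2\log(1+n)},\qquad R=\frac{\max_i\|a_i\|^2}{\min_i\|a_i\|^2}. \tag{3}$$
The number $R$ is the *dynamic range*. When it is large, they recommend dispensing with the row paving.

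### 1.2. The weight of a paving

To decide whether dynamic range is a real obstacle, we fix the block size and allow the best partition and the best sampling probabilities.

**Definition 1.** A *$k$-paving* of $A$ is a partition $\mathcal S$ of its rows into blocks of size at most $k$. Its *weight* is $\sum_{\upsilon\in\mathcal S}\|A_\upsilon\|^2$. The least weight of a $k$-paving is denoted by $W_k(A)$. Column pavings of $A$ are row pavings of $A^*$.

With weighted sampling, the weight replaces $\|A\|_F^2$ in (1). It also governs the standard bounds for block coordinate descent [Nes12] and batched stochastic gradient descent [NW16]. Put
$$L_k(A)=\|A\|^2+\frac{\|A\|_F^2}{k}.$$
Every weight is at least $\|A\|^2$ by the triangle inequality. It is also at least $\|A\|_F^2/k$, because each block has rank at most $k$. Hence
$$\tfrac12L_k(A)\le W_k(A)\le\|A\|_F^2\le kL_k(A). \tag{4}$$

A weight of order $L_k(A)$ is therefore ideal. It means a $k$-fold improvement on (1) until $k$ reaches the stable rank $\|A\|_F^2/\|A\|^2$. For equal row norms, the solution of the Kadison–Singer problem [MSS15] provides such a paving. Our question is how far from this ideal a general matrix can be. That is, we ask for the size of
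$$\Gamma(k,R)=\sup\left\{\frac{W_k(A)}{L_k(A)}:\ A\text{ has dynamic range at most }R\right\},$$
where the dimensions of $A$ are unrestricted.

### 1.3. Contribution

Our main result, Theorem 6, is that $\Gamma(k,R)=(1+o(1))\,\Gamma_0(k,R)$, where
$$\Gamma_0(k,R)=\left(\frac1k+\frac{\log\log R}{\log R}\right)^{-1}. \tag{5}$$
Dynamic range thus costs exponentially less than (3) suggests, but it is not free. For fixed $k$ the loss tends to $k$ as $R\to\infty$, so the entire benefit of blocking can disappear.

Theorem 8 shows that the same loss occurs in the true convergence of the methods. For block Kaczmarz and block coordinate descent it persists under every rule for choosing blocks, including greedy ones.

Theorem 9 treats individual matrices. It computes, in polynomial time, a $k$-paving of weight at most $C\,W_k(A)$. Needell and Ward [NW16] propose roughly minimizing the weight as the first step of their method, and we know of no earlier guarantee for this step on general matrices.

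### 1.4. Organization

Section 2 analyzes (2) with weighted sampling. Section 3 constructs light pavings, and Section 4 proves the matching lower bounds. Section 5 gives the approximation algorithm. Section 6 summarizes the regimes, and Section 7 discusses related work. Two auxiliary proofs are in the appendix.

## 2. The Weighted Double Block Kaczmarz Method

We change only the sampling in (2).

> **Algorithm 1** (Weighted double block solver)
>
> *Input:* $A$, $b$, $T$, a row paving of weight $W$, a column paving of weight $\overline W$.
> 1. Set $x_0=0$ and $z_0=b$.
> 2. For $t=1,\dots,T$, independently draw a column block $\tau$ with probability $\|A^\tau\|^2/\overline W$ and a row block $\upsilon$ with probability $\|A_\upsilon\|^2/W$. Then apply (2).
> 3. Return $x_T$.

The lightest pavings may have badly conditioned blocks (see Remark 1), so we need an analysis that does not involve $\alpha$. Write $b_{\mathcal R}=AA^\dagger b$ and $b^\perp=b-b_{\mathcal R}$.

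**Theorem 1.** *Let $\gamma=1-\sigma_{\min}^2/W$ and $\overline\gamma=1-\sigma_{\min}^2/\overline W$. The output of Algorithm 1 satisfies*
$$\mathbb E\|x_T-x_{LS}\|^2\le\gamma^T\|x_{LS}\|^2+\frac{\|b_{\mathcal R}\|^2}{\sigma_{\min}^2}\sum_{t=1}^T\gamma^{T-t}\,\overline\gamma^{\,t}\le(1+T\kappa^2)\max(\gamma,\overline\gamma)^T\|x_{LS}\|^2 .$$

*Proof.* Let $P_\upsilon=A_\upsilon^\dagger A_\upsilon$ and $\overline P_\tau=A^\tau(A^\tau)^\dagger$. We have $P_\upsilon\succeq A_\upsilon^*A_\upsilon/\|A_\upsilon\|^2$, and likewise for columns. Thus
$$\mathbb EP_\upsilon\succeq A^*A/W,\qquad \mathbb E\overline P_\tau\succeq AA^*/\overline W. \tag{6}$$
The vectors $u_t=z_t-b^\perp$ lie in the range of $A$, and satisfy $u_0=b_{\mathcal R}$ and $u_t=(I-\overline P_\tau)u_{t-1}$. By (6), $\mathbb E\|u_t\|^2\le\overline\gamma^{\,t}\|b_{\mathcal R}\|^2$.

Put $q_t=A^\dagger u_t$ and $e_t=x_t-x_{LS}$. Then $b-z_t=A(x_{LS}-q_t)$, so the row step reads
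$$e_t=(I-P_\upsilon)e_{t-1}-P_\upsilon q_t. \tag{7}$$
The two terms are orthogonal, $e_{t-1}$ lies in the row space of $A$, and $\|P_\upsilon q_t\|\le\|u_t\|/\sigma_{\min}$. Using (6) again,
$$\mathbb E\|e_t\|^2\le\gamma\,\mathbb E\|e_{t-1}\|^2+\overline\gamma^{\,t}\|b_{\mathcal R}\|^2/\sigma_{\min}^2 .$$
Iterating gives the first bound. The second follows from $\|b_{\mathcal R}\|\le\|A\|\|x_{LS}\|$. $\square$

When the rows of $A$ are linearly independent, no other probabilities improve the constant $W$ in (6). Indeed, $\sum_\upsilon\pi_\upsilon P_\upsilon\succeq A^*A/w$ is then equivalent to $\pi_\upsilon(A_\upsilon A_\upsilon^*)^{-1}\succeq I/w$ for every $\upsilon$, and this forces $w\ge W$.

## 3. Obtaining light pavings

We use the following theorem of Marcus, Spielman and Srivastava [MSS15, Corollary 1.5]. It is stated there for $B^*B=I$. The general case follows by scaling and appending short rows.

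**Proposition 2.** *Let every row of $B$ have squared norm at most $h$, and let $r$ be a positive integer. The rows can be partitioned into $r$ possibly empty sets $\upsilon$, each satisfying $\|B_\upsilon\|\le\|B\|/\sqrt r+\sqrt h$.*

Let $a_{\max}=\max_i\|a_i\|^2$. Our bound depends only on the ratio of the largest squared row norm to the average,
$$\rho=\frac{n\,a_{\max}}{\|A\|_F^2}\le\min(R,n).$$

**Theorem 3.** *For every $A$ and $k$, and all $K\ge2$ and $0<\delta\le1$,*
$$W_k(A)\le(1+\delta)^2\left[\left(1+\frac{\log\rho}{\log K}+\frac2\delta\right)\|A\|^2+\frac{2K}{\delta^2}\,\frac{\|A\|_F^2}{k}\right].$$

*Proof.* We sort the rows into bands by norm and pave each band separately, using the following lemma.

**Lemma 4.** *If $B$ has $m$ rows, each of squared norm at most $h$, then*
$$W_k(B)\le(1+\delta)^2\left(\|B\|^2+\frac{mh}{\delta^2k}+\frac h\delta\right).$$

*Proof.* Apply Proposition 2 with $r=\lceil m/(\delta k)\rceil$, and cut each set into as few blocks of size at most $k$ as possible. This gives at most $r+m/k\le(1+\delta)r$ blocks. Their weight is at most
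$$(1+\delta)\big(\|B\|+\sqrt{rh}\big)^2\le(1+\delta)^2\big(\|B\|^2+rh/\delta\big).$$
Now use $r\le m/(\delta k)+1$. $\square$

Let $J=1+\lfloor\log\rho/\log K\rfloor$ and $h_j=a_{\max}K^{1-j}$. For $1\le j<J$, band $j$ consists of the rows with $h_j/K<\|a_i\|^2\le h_j$. Band $J$ consists of all rows with $\|a_i\|^2\le h_J$. Let $m_j$ be the number of rows in band $j$.

By construction, $\sum_{j<J}m_jh_j\le K\|A\|_F^2$. Since $K^J>\rho$, we also have $m_Jh_J\le nKa_{\max}/\rho=K\|A\|_F^2$. Finally, $\sum_jh_j\le2a_{\max}\le2\|A\|^2$, and each band has norm at most $\|A\|$. Summing Lemma 4 over the nonempty bands proves the theorem. $\square$

### 3.1. Implementation

A cheaper construction uses only the row norms. In a band $B$ with $m$ rows, assign the rows independently and uniformly to $r=\lceil m/k\rceil$ sets, and cut these as before into at most $2r$ blocks.

Apply the matrix Chernoff inequality [Tro15, Theorem 5.1.1] to the direct sum of the $r$ matrices $B_\upsilon^*B_\upsilon$. It gives
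$$\mathbb E\max_\upsilon\|B_\upsilon\|^2\le2\|B\|^2/r+h\log(nd).$$
The expected total weight is therefore at most
$$4J\|A\|^2+4\log(nd)\big(K\|A\|_F^2/k+a_{\max}\big).$$

## 4. Matrices with No Light Paving

Theorem 3 pays $\|A\|^2$ once for every band. One might hope to avoid this by letting long and short rows share blocks. We next show that this cannot work in general.

Fix positive integers $J,M,N$ and an integer $Q\ge2$. For each *level* $j=0,\dots,J-1$, take $M$ index sets of size $NQ^j$. All these sets are disjoint, and we call them *clusters*. Let $\Pi$ be the orthogonal projector that averages a vector over each cluster. A row of $\Pi$ in cluster $G$ has squared norm $\Pi_{ii}=1/|G|$. Thus
$$\|\Pi\|=1,\qquad\|\Pi\|_F^2=JM,$$
and the dynamic range is $Q^{J-1}$.

Given a block $\tau$, consider the lowest level that it meets. Let $G(\tau)$ be a cluster of that level having the largest intersection with $\tau$, and put
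$$w_\tau=\frac{|\tau\cap G(\tau)|}{|G(\tau)|}.$$
The indicator of $\tau\cap G(\tau)$ is an eigenvector of the principal submatrix $\Pi_{\tau\tau}=\Pi_\tau\Pi_\tau^*$, with eigenvalue $w_\tau$. In particular, $\|\Pi_\tau\|^2\ge w_\tau$.

**Lemma 5.** *Every $k$-paving of $\Pi$ satisfies*
$$\sum_\tau w_\tau\ge V:=\frac{JM}{M+k/Q}.$$
*Consequently $W_k(\Pi)\ge V$.*

*Proof.* The rows of $\tau$ in its lowest level contribute at most $Mw_\tau$ to $\sum_{i\in\tau}\Pi_{ii}$. Every other row of $\tau$ contributes at most $1/(Q|G(\tau)|)\le w_\tau/Q$, and there are fewer than $k$ such rows. Summing over the blocks gives $JM\le(M+k/Q)\sum_\tau w_\tau$. $\square$

For example, $M=1$ and $Q=100k$ give $W_k(\Pi)\ge0.99\,\|\Pi\|_F^2$, however large the stable rank $J$ is. In this case no $k$-paving improves on the weight of single rows by more than one percent.

**Theorem 6.** *As $R\to\infty$, uniformly in $k\ge1$,*
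$$\Gamma(k,R)=(1+o(1))\left(\frac1k+\frac{\log\log R}{\log R}\right)^{-1}.$$

*Proof.* Put $\ell=\log R$ and $J_0=\ell/\log\ell$, so that $\Gamma_0=kJ_0/(k+J_0)$. All $o(1)$ terms below depend only on $R$.

For the upper bound, normalize $\|A\|=1$ and let $s=\|A\|_F^2$. We must show that $W_k(A)\le(1+o(1))U$, where
$$U=\Gamma_0L_k(A)=\frac{kJ_0+J_0s}{k+J_0}.$$
Note that $U$ is a weighted mean of $J_0$ and $s$. Let $\delta=1/\log\ell$.

If $s\le J_0$, then $W_k(A)\le s\le U$. If $k\le\delta J_0$, then $W_k(A)\le s\le(1+\delta)U$. In the remaining case we have both $U\ge J_0$ and $U\ge\delta J_0s/(2k)$. Apply Theorem 3 with $K=\delta^4J_0$, for which $\log K=(1+o(1))\log\ell$. Its two terms satisfy
$$1+\frac{\ell}{\log K}+\frac2\delta=(1+o(1))J_0\le(1+o(1))U,\qquad\frac{2Ks}{\delta^2k}=\frac{2\delta^2J_0s}{k}\le4\delta U.$$
This proves the upper bound.

For the lower bound, let $\zeta=(\log\ell)^{-1/2}$ and choose
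$$Q=\lceil\ell\rceil,\qquad J=\lceil\ell/\log Q\rceil,\qquad M=\lceil k/(\zeta Q)\rceil. \tag{8}$$
Then $Q^{J-1}\le R$, $J=(1+o(1))J_0$, and $V\ge J/(1+\zeta)$. Moreover,
$$L_k(\Pi)=1+\frac{JM}k\le1+\frac Jk+\frac J{\zeta Q}=1+\frac Jk+o(1).$$
It follows that
$$\frac V{L_k(\Pi)}\ge(1-o(1))\frac{J}{1+J/k}\ge(1-o(1))\,\Gamma_0, \tag{9}$$
and Lemma 5 completes the proof. $\square$

The upper bound used only $\rho\le R$. It therefore also holds with $n$ in place of $R$, for every matrix with $n$ rows.

Theorem 3 and Lemma 5 also match, up to constants, when the stable rank is prescribed. The calculation is in the appendix.

**Corollary 7.** *For all $k,s,R\ge1$, the supremum of $W_k(A)/\|A\|^2$ over matrices of stable rank at most $s$ and dynamic range at most $R$ is within absolute constant factors of*
$$\min\left\{s,\ \ 1+\frac sk+\frac{\log R}{\log\big(2+(k/s)\log R\big)}\right\}.$$

### 4.1. Lower bounds for the iterations

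The weight gives only an upper bound on the error, so we must still show that the methods themselves are slow. Besides (2), we consider its two components:

- *Block Kaczmarz* is the $x$-update of (2) with $z_t=0$.
- *Block coordinate descent* [NZZ14, Algorithm 2] adds $(A^\tau)^\dagger(b-Ax)$ to the coordinates of $x$ in $\tau$. Its residual follows the $z$-update of (2).

**Theorem 8.** *Let $\eta>0$, and let $R$ be sufficiently large in terms of $\eta$. For every $k$ there is a symmetric positive definite matrix $A$ of dynamic range at most $R$ such that*
$$\mu:=\frac{(1+\eta)\,\sigma_{\min}^2}{\Gamma_0(k,R)\,L_k(A)}$$
*is as small as we please, and every $k$-paving $\mathcal T$ has the following properties.*

1. *There is $b\ne0$ for which block Kaczmarz and block coordinate descent, started at $0$ and run with any sequence of blocks from $\mathcal T$, satisfy*
$$\|x_T-x_{LS}\|\ge(1-2\mu T)\|x_{LS}\|\quad\text{for all }T.$$
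2. *Run (2) with column paving $\mathcal T$ and any row partition, drawing all blocks independently from any two fixed distributions. Then there is $b\neq0$ for which*
$$\mathbb E\|x_T-x_{LS}\|^2\ge(1-\mu)^{2T}\|x_{LS}\|^2\quad\text{for all }T.$$

*Proof.* Take the parameters (8) and let $A=(\Pi+\varepsilon I)^{1/2}$. Its squared row norms are $\Pi_{ii}+\varepsilon$, so its dynamic range is at most $R$. For $N\ge2$ we have $\sigma_{\min}^2=\varepsilon$.

Put $V'=V-2kM/N$. Neither $V$ nor $L_k(\Pi)$ depends on $N$. By (9), choosing first $N$ large and then $\varepsilon$ small ensures that $V'>0$, that $\varepsilon/V'\le\mu$, and that $\mu<1$ is as small as desired.

We construct one vector that is nearly orthogonal to every block. Fix a cluster $G$, and consider the blocks $\tau$ with $G(\tau)=G$. Choose numbers $c_\tau\in[-1,1]$ with $\sum_\tau c_\tau|\tau\cap G|=0$, all but at most one of which equal $\pm1$. Any vertex of this hyperplane section of the cube will do. Having done this for every cluster, set
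$$y=\sum_{\tau\in\mathcal T}\frac{c_\tau}{\sqrt{|G(\tau)|}}\,\mathbf 1_{\tau\cap G(\tau)}.$$
Then $\Pi y=0$, so $Ay=\sqrt\varepsilon\,y$. The exceptional block of a cluster $G$ has $w_\tau\le k/|G|$. Lemma 5 therefore gives
$$\|y\|^2=\sum_\tau c_\tau^2w_\tau\ge V-\sum_G\frac k{|G|}\ge V'.$$

Since $A$ is symmetric, the row and column projectors of a block coincide. Call this projector $P_\tau$. We have $A_\tau A_\tau^*=\Pi_{\tau\tau}+\varepsilon I$ and $\Pi_{\tau\tau}y_\tau=w_\tau y_\tau$. Hence, for every $\tau\in\mathcal T$,
$$\|P_\tau y\|^2=\varepsilon\,y_\tau^*(\Pi_{\tau\tau}+\varepsilon I)^{-1}y_\tau=\frac{\varepsilon c_\tau^2w_\tau}{w_\tau+\varepsilon}\le\varepsilon\le\mu\|y\|^2. \tag{10}$$

For the first claim take $b=Ay$, so that $x_{LS}=y$. Let $v_0=y$ and $v_t=(I-P_{\tau_t})v_{t-1}$, and put $D=\langle y-v_T,y\rangle$. By the Pythagorean theorem,
$$\sum_{t=1}^T\|P_{\tau_t}v_{t-1}\|^2=\|y\|^2-\|v_T\|^2=2D-\|y-v_T\|^2\le2D.$$
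Cauchy–Schwarz and (10) now give
$$D=\sum_{t=1}^T\langle P_{\tau_t}v_{t-1},P_{\tau_t}y\rangle\le\sqrt{2D}\,\sqrt{\mu T}\,\|y\|.$$
Thus $\langle v_T,y\rangle\ge(1-2\mu T)\|y\|^2$.

For block Kaczmarz we have $y-x_T=v_T$. For block coordinate descent we have $A(y-x_T)=\sqrt\varepsilon\,v_T$, and $A^{-1}y=y/\sqrt\varepsilon$. In both cases $\langle y-x_T,y\rangle=\langle v_T,y\rangle$, which proves the claim.

For the second claim, (10) shows that the expected column projector has an eigenvalue $\nu\le\mu$. Let $b$ be a corresponding eigenvector. Then $\mathbb Ez_t=(1-\nu)^tb$, so in the notation of (7) we have $\mathbb Eq_t=(1-\nu)^tx_{LS}$.

Let $H$ be the expected row projector. Taking expectations in (7) gives $\mathbb Ee_t=-f_t(H)x_{LS}$, where
$$f_0=1,\qquad f_t(\lambda)=(1-\lambda)f_{t-1}(\lambda)+\lambda(1-\nu)^t.$$
By induction, $f_t\ge(1-\nu)^t$ on $[0,1]$, which contains the spectrum of $H$. Therefore
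$$\mathbb E\|e_T\|^2\ge\|\mathbb Ee_T\|^2\ge(1-\mu)^{2T}\|x_{LS}\|^2.\qquad\square$$

### 4.2. Comparison of Convergence Rates

Suppose that the rows and the columns of $A$ both have dynamic range at most $R$. Since $L_k(A^*)=L_k(A)$, the lightest $k$-pavings give the two steps of Algorithm 1 the same guarantee. Theorems 1 and 6 yield
$$\mathbb E\|x_T-x_{LS}\|^2\le(1+T\kappa^2)\left(1-\frac{(1-o(1))\,\sigma_{\min}^2}{\Gamma_0(k,R)\,L_k(A)}\right)^T\|x_{LS}\|^2. \tag{11}$$
By Theorem 8, no choice of pavings and probabilities improves the worst-case exponent by more than a factor $2+o(1)$.

When $k$ is at least the stable rank and $R$ is large, the contraction factor in (11) is at most
$$1-\frac{c\,\log\log R}{\kappa^2\log R},$$
which should be compared with (3). Weighted sampling matters here. Every $k$-paving has $p\beta\ge(n/k)a_{\max}=\rho\|A\|_F^2/k$, and $\rho$ can be comparable to $R$. Inserting Proposition 2 into the analysis of [NZZ14] would thus leave a linear dependence on $R$.

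**Remark 1.** The factor $\log\log R$ cannot be gained with pavings borrowed from the row-normalized matrix, as in [NZZ14]. Take $\Pi$ with $M=1$ and $Q=2$. If each normalized block has squared norm at most $2$, then it contains at most two rows of any cluster. Hence $\sum_{i\in\tau}\Pi_{ii}\le4\|\Pi_\tau\|^2$, and the weight is at least $J/4$. For $k\ge J$, however, Corollary 7 gives $W_k(\Pi)=O(J/\log J)$.

## 5. A Nearly Optimal Paving for Each Matrix

A particular matrix may have a much lighter paving than the worst case suggests. We now determine $W_k(A)$ up to a constant by a convex program.

Round each $\|a_i\|^2$ up to an integer power of two, and let $\Lambda$ be the set of values obtained. A *fractional assignment* gives each row $i$ a probability vector $(\xi_{i\lambda})_{\lambda\in\Lambda}$ supported on the values $\lambda\ge\|a_i\|^2$. Define
$$B_\lambda(\xi)=\Big\|\sum_i\xi_{i\lambda}a_ia_i^*\Big\|+\frac\lambda k\sum_i\xi_{i\lambda},\qquad S_k(A)=\min_\xi\sum_{\lambda\in\Lambda}B_\lambda(\xi).$$

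**Theorem 9.** *Let $A$ have rational entries. Then $\frac13S_k(A)\le W_k(A)\le C\,S_k(A)$. A $k$-paving of weight at most $3C\,W_k(A)$ can be computed deterministically in polynomial time.*

*Proof.* Given a $k$-paving, assign all rows of a block $\upsilon$ to the least $\lambda\in\Lambda$ with $\lambda\ge\max_{i\in\upsilon}\|a_i\|^2$. Then $\lambda\le2\|A_\upsilon\|^2$. By the triangle inequality, the block contributes at most $\|A_\upsilon\|^2+\lambda\le3\|A_\upsilon\|^2$ to $\sum_\lambda B_\lambda$. This proves the first inequality.

For the converse we use a rounding lemma, which is proved in the appendix.

**Lemma 10.** *For each $i$, let $(X_{ij})_j$ be finitely many rational positive semidefinite matrices of trace at most $1$, and let $(\pi_{ij})_j$ be a rational probability vector. If $\|\sum_{i,j}\pi_{ij}X_{ij}\|\le1$, then indices $j(i)$ with $\|\sum_iX_{i,j(i)}\|\le200$ can be found in deterministic polynomial time.*

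The triangle inequality gives $S_k(A)\ge\|A\|^2\ge a_{\max}$. Solving the convex program to additive accuracy $a_{\max}$ by the ellipsoid method [GLS88] therefore produces, in polynomial time, a rational fractional assignment with $\sum_\lambda B_\lambda\le2S_k(A)$.

For each $\lambda$, open $r_\lambda$ *bins*, where $r_\lambda$ is the least positive integer with $r_\lambda\lambda\ge B_\lambda$. Note that $r_\lambda\le2n$. Row $i$ may use any bin of value $\lambda\ge\|a_i\|^2$, and we give this choice the probability $\xi_{i\lambda}/r_\lambda$.

To each choice we associate a block diagonal matrix, with one diagonal block for every bin. All of these blocks vanish except that of the chosen bin, which equals
$$\frac12\begin{pmatrix}a_ia_i^*/\lambda&0\\0&1/k\end{pmatrix}.$$
These matrices have trace at most $1$. In their weighted sum, a bin of value $\lambda$ has norm at most $B_\lambda/(2r_\lambda\lambda)\le1$.

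Lemma 10 now places every row in a bin, so that a bin of value $\lambda$ has squared norm at most $400\lambda$ and holds at most $400k$ rows. Cut each bin into at most $400$ blocks of size at most $k$. Since $\sum_{\lambda\in\Lambda}\lambda\le4a_{\max}$, the resulting weight is at most
$$400^2\sum_\lambda r_\lambda\lambda\le400^2\sum_\lambda(B_\lambda+\lambda)\le6\cdot400^2\,S_k(A).\qquad\square$$

We have not optimized the constant. The procedure costs far more than one least squares solve, so the construction of Section 3.1 is the practical one.

## 6. Summary of Approaches

Let $s$ denote the stable rank. The results above separate the following regimes.

**Bounded dynamic range:** Theorem 3 gives the ideal weight $O(L_k(A))$ for every block size. It is enough that the largest row norm be comparable to the average.

**Small blocks:** If $k\le s/(1+\log R)$, Corollary 7 gives weight $O(\|A\|_F^2/k)$. The full $k$-fold improvement on (1) is then available.

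**Large blocks:** For $k\ge s$ and large $R$, the weight is $O(\|A\|^2\log R/\log\log R)$, and this is sharp for $k$ of order $s$. It falls to $O(\|A\|^2/\theta)$ once $k\ge sR^\theta$, where $0<\theta\le1$.

**Unbounded dynamic range:** For each $k$ there are matrices of arbitrarily large stable rank on which no $k$-paving appreciably improves on the weight of single rows. Theorem 9 determines, up to a constant, how much improvement a given matrix allows.

## 7. Related Work and Discussion

Pavings were brought to the Kaczmarz method by Needell and Tropp [NT14]. Theorem 1 follows the arguments of [ZF13, NZZ14], with the recursion summed as in Du's analysis of the single-row method [Du19]. The identity (7) is what removes the lower paving bound. Sampling blocks in proportion to their Lipschitz constants is due to Nesterov [Nes12], and the role of the expected projector is developed in [GR15].

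The closest work on the weight is that of Needell and Ward [NW16]. They observe that the speedup $\|A\|_F^2/W$ lies between $1$ and $k$. They also sort the rows by norm, and obtain a speedup of order $k$ under the assumption that the normalized blocks have bounded norm. Theorem 6 and Corollary 7 determine what is possible without such an assumption.

Tu et al. [TVW+17] used the identity plus a multiple of the all-ones matrix to show that fixed partitions can be much slower than freshly sampled blocks. The Gram matrices in Theorem 8 are direct sums of matrices of this kind. Their example has constant diagonal, and so admits a paving of weight $O(L_k)$. The additional loss found here comes from combining many scales.

Polynomial-time algorithms for the Kadison–Singer problem were obtained in [EJ26, Kat26, SY26, JSS26]. Lemma 10 combines the last of these with the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [LSV86]. The restriction $\lambda\ge\|a_i\|^2$ in our relaxation follows an idea of Lenstra, Shmoys and Tardos [LST90].

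Our lower bounds concern fixed, disjoint blocks of the given matrix, and disjointness is essential. Replace row $i$ by $m_i=\lceil n\|a_i\|^2/\|A\|_F^2\rceil$ copies of $a_i/\sqrt{m_i}$. This preserves $A^*A$ and makes $\rho\le2$, so Theorem 3 gives weight $O(L_k(A))$. Long rows may then appear in many blocks. Methods that mix the rows and use overlapping blocks can also suppress the largest singular values [DNRY25].

Theorem 9 approximates the weight, and the true rate of a paving on a particular matrix can be better than its weight indicates. It would be useful to have an algorithm with the same guarantee that runs in nearly linear time. We also leave open the cost of dynamic range for block methods with momentum.

## Appendix A. Proof of intermediate results

*Proof of Corollary 7.* Put $\ell=\log R$, $x=k\ell/s$ and $E=\ell/\log(2+x)$. Theorem 3 with $\delta=1$ and $K=2+\sqrt x$ gives
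$$W_k(A)/\|A\|^2\le12+4\ell/\log K+8Ks/k.$$
Since $K^2\ge2+x$, we have $\ell/\log K\le2E$. If $x\le1$, then $Ks/k\le3s/k$. If $x>1$, then $\log(2+x)\le2\sqrt x$, and so $Ks/k=2s/k+\ell/\sqrt x\le2s/k+2E$. Together with (4), this proves the upper bound.

For the lower bound, the identity matrix of order $\lfloor s\rfloor$ has $W_k\ge\max(1,s/(2k))$. It remains to find a matrix of norm one with $W_k\ge c\min(s,E)$, and we may assume that $E\ge2$. Take $\Pi$ with
$$J=\lfloor\min(s,E/2)\rfloor,\qquad M=\lfloor s/J\rfloor,\qquad Q=1+\lceil k/M\rceil.$$
Its stable rank is $JM\le s$. Since $M\ge s/(2J)$ and $J\le\ell$, we have $Q\le2+2x\le(2+x)^2$. Hence $Q^{J-1}\le(2+x)^E=R$. Lemma 5 gives $W_k(\Pi)\ge J/2\ge\min(s,E)/8$. $\square$

The proof of Lemma 10 uses the following case of a theorem of Jadbabaie, Saberi and Sra [JSS26, Theorem 1.1]. Only Theorem 9 depends on it.

**Proposition 11.** *Given rational positive semidefinite matrices $Y_1,\dots,Y_m$, a deterministic polynomial-time algorithm finds signs $s_e\in\{\pm1\}$ with*
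$$\Big\|\sum_es_eY_e\Big\|\le3.37\,\Big\|\sum_e\operatorname{tr}(Y_e)\,Y_e\Big\|^{1/2}.$$

*Proof of Lemma 10.* Let $\theta$ denote the current value of $\|\sum_{i,j}\pi_{ij}X_{ij}\|$. Let $t_0$ be the least positive integer such that $2^{t_0}$ is at least the number of pairs $(i,j)$. Round every $\pi_{ij}$ up or down to a multiple of $2^{-t_0}$, keeping $\sum_j\pi_{ij}=1$ for each $i$. Afterwards $\theta\le2$.

Suppose that all entries are multiples of $2^{-t}$, where $t\ge1$. For each $i$, the number of indices $j$ for which $2^t\pi_{ij}$ is odd is even, so we may pair these indices. For a pair $e=(i;j,j')$, let $Y_e=X_{ij}\oplus X_{ij'}$. Then $\operatorname{tr}Y_e\le2$. Every paired entry is at least $2^{-t}$, so $\|\sum_eY_e\|\le2^t\theta$.

Take the signs $s_e$ from Proposition 11. For each pair, add $s_e2^{-t}$ to $\pi_{ij}$ and subtract it from $\pi_{ij'}$. The new vectors are probability vectors whose entries are multiples of $2^{1-t}$. The norm $\theta$ increases by at most
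$$2\cdot2^{-t}\cdot3.37\sqrt{2^{t+1}\theta}\le10\cdot2^{-t/2}\sqrt\theta,$$
so $\sqrt\theta$ increases by at most $5\cdot2^{-t/2}$.

After the steps $t=t_0,\dots,1$, each probability vector selects a single index, and
$$\sqrt\theta\le\sqrt2+\frac5{\sqrt2-1}<14.$$
Thus $\theta<200$. $\square$
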